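# Optimal sample exponents for learning macroscopic observables across quantum phase transitions at generic fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning parametrized quantum many-body states usually rest on a spectral gap, decay of correlations, or a modulus of continuity. All three can fail at a phase transition. We determine how many samples are needed without them.

We consider ground and Gibbs states of few-body Hamiltonians with known interaction terms and unknown couplings. Each coupling is affine in a few specified parameters, out of arbitrarily many. The target is a macroscopic observable, to mean-square error $\varepsilon$. We assume that the field conjugate to this observable has a bounded probability density, either as a sampled parameter or as a static random offset.

From training states, $N=O(\varepsilon^{-3}\log\frac1\varepsilon)$ samples suffice on any interaction graph. The bound is independent of the numbers of qubits and parameters, and the prediction is an exact density matrix. The exponent $3$ is optimal already on the square lattice. From values of the observable alone, the optimal exponent on $d$-dimensional lattices is $d+1$, while general bounded-degree graphs require exponentially many samples. Estimators with a fixed kernel require exponentially many samples even on a chain. These results concern samples. On lattices our running time is at most linear in the system size, but it is exponential in a power of $1/\varepsilon$.

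## I. Introduction

A phase diagram records how macroscopic observables depend on the parameters of a Hamiltonian. Measuring it point by point is expensive, so one would like to measure a few points and predict the rest.

Huang *et al.* [1] proved that this is possible within a gapped phase, using $m^{O(1/\varepsilon)}$ samples for $m$ parameters. For known geometry the cost was later reduced to $2^{\mathrm{polylog}(1/\varepsilon)}\log n$ for $n$ qubits [2,3], and the factor $\log n$ was then removed [4]. These results need a gap, decay of correlations, or a related locality property. Lewis *et al.* [2] ask whether gapless Hamiltonians can be treated.

Che, Gneiting and Nori [5] set three goals: a cost polynomial in $1/\varepsilon$, predictions that are physical states, and validity beyond a single gapped phase. They reach them by averaging the training states with a positive kernel, under two restrictions. The number $m$ must be constant, since the degree of the polynomial grows with it. The target must also be continuous, with a Hölder modulus that enters the bound. Yet order parameters jump at first-order transitions and at level crossings, including those of the $XY$ chain studied in [5].

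In this work we remove both restrictions for macroscopic observables and find the optimal exponents. The error is measured in mean square, and the field conjugate to the observable is assumed to have a bounded density. This is a condition on sampling and allows any kind of phase transition. Table I summarizes the results.

| Training data | Chain | $d=2$ | $d\ge3$ | Bounded-degree graphs |
|---|---|---|---|---|
| States | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |
| Values of the observable | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-(d+1)}$ | at least $2^{\Omega(\varepsilon^{-1/5})}$ |

*Table I. Worst-case number of samples over all $n$ and $m$, for one observable, affine couplings, and a fixed bound on the density of the conjugate field. Every power is both an upper and a lower bound, up to a factor $\varepsilon^{o(1)}$.*

The physical input is concavity of the free energy, used in the manner of Griffiths [6] and of Aizenman and Wehr [7]. An order parameter may jump, but it is monotone in its conjugate field, so it cannot jump often. We combine this with online inverse optimization [8], with mistake-driven updates as in the structured perceptron [9], and with multilevel Monte Carlo sampling [10]. The lower bounds embed Hadamard matrices and locally decodable codes [11] in Ising models.

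## II. Setting and model

Let $P_1,\dots,P_M$ be known Pauli strings on $n$ qubits, each of weight at most $k$. The known observables of interest are

$$
O_j=\frac1M\sum_{a=1}^M o_{ja}P_a\quad(j=1,\dots,p),\qquad \sum_j|o_{ja}|\le1\ \text{ for every }a .
$$

Uniform and staggered magnetizations and spatially averaged few-body correlators have this form. The Hamiltonian is

$$
H(x,\lambda)=\sum_aJ_a(x)P_a+M\sum_j\lambda_jO_j ,\qquad x\in[-1,1]^m,\quad \lambda\in[-1,1]^p. \tag{1}
$$

Fix a known temperature $T\ge0$. Let $\rho(x,\lambda)$ be the Gibbs state or, at $T=0$, the normalized ground-space projector. It minimizes $\Phi_H(\sigma)=\mathrm{Tr}\,H\sigma-TS(\sigma)$, where $S$ is the von Neumann entropy. The target is the vector $f$ with entries $f_j=\mathrm{Tr}\,O_j\rho$.

**Couplings.** The functions $J_a$ are unknown and take values in $[-1,1]$. Each belongs to a known class that has an $\eta$-net of size at most $e^{\Gamma(\eta)}$ in the supremum norm. We take $\Gamma(\eta)\ge\log(2/\eta)$.

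In the *affine class*, each $J_a$ is affine in $O(1)$ specified parameters, and $\Gamma=O(\log\frac2\eta)$. If those parameters are not specified, then $\Gamma=O(\log\frac{2m}\eta)$. For Lipschitz functions of $O(1)$ specified parameters, as in [2,4], $\Gamma=\mathrm{poly}(1/\eta)$.

**Fields.** The distribution of $x$ is arbitrary and unknown. For some $\gamma\in(0,\frac12]$ we assume:

> **(A)** Conditioned on $x$ and on the other fields, each $\lambda_j$ has probability density at most $1/\gamma$.

Our results hold in each of two situations.

1. *Swept fields.* The input $z=(x,\lambda)$ is drawn afresh for each sample. The fields are ordinary parameters, and the Hamiltonian family is not perturbed.
2. *Frozen fields.* The vector $\lambda$ is drawn once, independently of the inputs $z=x$, and is hidden from the learner. It is a static offset, which may be as weak as $\gamma$.

The prediction error of an estimator $\hat f$ is $\mathbb E\|\hat f(z)-f\|_1^2$. The expectation covers the training set, the learner's randomness, a fresh input and $\lambda$.

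**Geometry.** The terms have *degree $g$* if each qubit lies in at most $g$ of their supports. A *$d$-dimensional lattice* has sites $\{1,\dots,L\}^d$ with at most $g$ qubits each. Its supports have diameter at most $r$, each site meets at most $g$ of them, and $M\ge L^d$. Periodic boundaries are included by folding, which doubles $r$.

**Snapshots.** Measuring one copy of $\rho$ in a random Pauli basis gives numbers $s_a$ with $\mathbb Es_a=\mathrm{Tr}P_a\rho$ and $|s_a|\le3^k$ [12]. For disjoint supports, $\mathbb E s_as_{a'}=\mathrm{Tr}P_aP_{a'}\rho$.

Below, $C$ and $c$ are positive constants that depend only on $k$ and, where these are assumed, on $d,r,g$.

## III. Variational predictors

The following lemma replaces continuity. Put $e(x,\lambda)=\Phi_H(\rho)/M$, defined for all $\lambda\in\mathbb R^p$. With $\mathbf e_j$ the unit vectors and $x$ suppressed, let

$$
R_u=\frac1p\sum_j\big[2e(\lambda)-e(\lambda+pu\,\mathbf e_j)-e(\lambda-pu\,\mathbf e_j)\big]\ge0 .
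$$

**Lemma 1.** *Let $\sigma$ be any state and let $\Delta=[\Phi_H(\sigma)-\Phi_H(\rho)]/M$. For every $u>0$,*

$$
u\sum_j|\mathrm{Tr}\,O_j(\sigma-\rho)|\le\Delta+R_u . \tag{2}
$$

*Under (A), $\mathbb ER_u\le2pu^2/\gamma$.*

So it is enough to predict states of low free energy. We obtain them as equilibrium states of a trial Hamiltonian, which is updated from the data.

Fix $u,\eta\in(0,1]$. For each $a$, let $\mathcal N_a$ consist of the functions $\phi(z)=\tilde J(x)+\sum_j\lambda_jo_{ja}$, with $\tilde J$ in the $\eta$-net. For frozen fields, replace the sum by a constant from an $\eta$-grid of $[-1,1]$. Then $|\phi|\le2$ and $\log|\mathcal N_a|\le2\Gamma(\eta)$. Some $\phi_a^*\in\mathcal N_a$ is uniformly within $2\eta$ of the true coefficient of $P_a$.

Set $G=3^k+1$ and $\kappa=u/(16G^2)$. Start from the uniform distribution $\pi_{1,a}$ on each $\mathcal N_a$. For $t=1,\dots,N$, do the following.

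**(I)** Define $\theta_{t,a}=\sum_\phi\pi_{t,a}(\phi)\phi$ and $H_t(z)=\sum_a\theta_{t,a}(z)P_a$. Let $\sigma_t(z)$ minimize $\Phi_{H_t(z)}$ to within $M\eta$, by a fixed measurable rule. Let $\hat f_t(z)$ be its vector of expectations of the $O_j$.

**(II)** Receive an input $z_t$, an estimate $y_t$ of $f$ with $\|y_t\|_1\le3^k$, and a snapshot $s_t$ from a separate copy. Set $w_t=\|\hat f_t(z_t)-y_t\|_1$.

**(III)** Update

$$
\pi_{t+1,a}(\phi)\propto\pi_{t,a}(\phi)\exp\!\big\{-\kappa\,w_t\,[s_{t,a}-\mathrm{Tr}P_a\sigma_t(z_t)]\,\phi(z_t)\big\}.
$$

The prediction is

$$
\bar\sigma(z)=\frac1N\sum_{t=1}^N\sigma_t(z). \tag{3}
$$

It is positive and has unit trace exactly. The factor $w_t$ makes the update large only when the macroscopic prediction is wrong, and this is what gives the exponent $3$.

## IV. Results

**Theorem 1 (Learning from states).**

**Given:** A family (1) satisfying (A), with any interaction graph and any $T\ge0$, and copies of $\rho$ at $N$ random inputs.

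**Goal:** Output density matrices $\bar\sigma(z)$ with $\mathbb E\big(\sum_j|\mathrm{Tr}\,O_j(\bar\sigma-\rho)|\big)^2\le\varepsilon$.

**Result (Sample complexity):** The predictor (3) achieves this with

$$
N=O\!\left(\frac{p^2}{\gamma^2\varepsilon^3}\,\Gamma\!\Big(\frac{c\gamma\varepsilon^2}{p}\Big)\right) \tag{4}
$$

and $O(1/\varepsilon)$ snapshots per input. If the terms have degree $g$ and $M\ge Cp(1+T)/(\gamma\varepsilon)$, two snapshots per input suffice.

For fixed $p$ and the affine class, (4) depends on neither $n$ nor $m$. Taking instead $p=M$ and $O_a=P_a/M$ describes weak disorder on every term. The theorem then controls the average error of all the individual expectations $\mathrm{Tr}P_a\rho$, with a number of samples polynomial in $M$.

Often an experiment records only the order parameter. The geometry then matters.

**Theorem 2 (Learning from values of the observable).**

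**Given:** A family (1) on a $d$-dimensional lattice, satisfying (A), with $p=1$ and any $T\ge0$. The training set consists of $N$ pairs $(z_t,y_t)$, where $|y_t|\le3^k$ and $y_t$ has conditional mean $f$. Exact values and single-snapshot estimates both qualify.

**Goal:** Output $\hat f$ with $\mathbb E(\hat f-f)^2\le\varepsilon$.

**Result (Sample complexity):** For $d\ge2$ this is achieved with

$$
N=O\!\left(\frac{\Gamma(c\gamma\varepsilon)}{\gamma^{d}\,\varepsilon^{d+1}}\right). \tag{5}
$$

For $d=1$ the same bound holds with an extra factor $\log^2\frac1{\gamma\varepsilon}$.

**Theorem 3 (Lower bounds).**

**Given:** A fixed $\gamma$, a sufficiently small $\varepsilon$, and either swept or frozen fields. The families are bounded-degree Ising models in the affine class, with $T=0$ and $p=1$. The learner knows the input distribution and $\lambda$.

**Goal:** Achieve prediction error $\varepsilon$ for every such family, whatever $n$ and $m$.

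**Result (Sample complexity):**

- **(a)** On chains, $N=\Omega(\varepsilon^{-2})$, even if each sample is an exact description of $\rho$.
- **(b)** On lattices with $d\ge2$, $N=\Omega(\varepsilon^{-3}/\log^2\frac1\varepsilon)$, even if each sample is an exact description of $\rho$.
- **(c)** On lattices with $d\ge3$, $N\ge\varepsilon^{-(d+1)+o(1)}$ if the samples are exact values of $f$.
- **(d)** On bounded-degree graphs, $N\ge2^{\Omega(\varepsilon^{-1/5})}$ if the samples are exact values of $f$.
- **(e)** On chains with $m=O(1/\varepsilon)$, every estimator $\hat f(z)=\sum_tA_t\,\mathcal K(z,z_t)$ needs $N\ge2^{\Omega(1/\varepsilon)}$. The coefficients $A_t$ may depend on all the data, but the kernel $\mathcal K$ may not depend on the labels.

Theorems 1–3 give every entry of Table I. For large bounded-degree systems, two snapshots per input attain the same exponent as complete knowledge of the training states. On general bounded-degree graphs, snapshots are exponentially more useful than exact values of the very quantity being predicted.

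The proofs are in Appendices A–C.

## V. Comparison with existing results

The estimator of [5] has the form in Theorem 3(e). Its restriction to small $m$ therefore cannot be removed, in our setting, by a better choice of fixed kernel. On the same chains, Theorem 2 needs only $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ samples.

Compared with [1–4], our bounds need no gap or decay of correlations. They are polynomial in $1/\varepsilon$, also for Lipschitz couplings. Those works remain stronger in other respects. They treat single-site observables without random fields, and their algorithms are faster. References [3,5] also bound the uniform error, which cannot be expected near a jump whose position is unknown.

Our size-independent bounds need both of their restrictions. Without (A), or for a single-site observable, constant error can require $\Omega(n)$ samples (Appendix C.2).

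Assumption (A) can, however, be traded for a bound on the response. Take $p=1$, affine couplings, and a fixed family with $\lambda=0$. If $\mathbb E_x[f(x,-u)-f(x,u)]=O(u^\beta)$ for some $\beta\in(0,1]$, then $O(\varepsilon^{-1-2/\beta}\log\frac1\varepsilon)$ training states suffice (Appendix A.3). This covers finite susceptibilities and power-law critical responses.

Recent work treats related but different tasks: interpolating an isolated low-energy subspace for a fixed number of parameters [13], extrapolating across transitions by regression [14], and certifying phase boundaries [15].

## VI. Computational cost and an example

Step (I) asks for an approximate equilibrium state of a *known* Hamiltonian. On a lattice, one may take the product of the exact equilibrium states of cubes of side $O(1/\eta)$. For the affine class and fixed $p,\gamma$, Theorem 1 then runs in time $n\,2^{\mathrm{poly}(1/\varepsilon)}$. The search in Theorem 2 takes time $2^{\mathrm{poly}(1/\varepsilon)}$.

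We do not claim time polynomial in $1/\varepsilon$, nor do we expect it in general. Integrating $f$ over $\lambda$ yields ground-state energies, which are NP-hard to compute [16].

When a fast solver exists, Theorem 1 is efficient. Consider an open $XY$ chain with site-dependent affine couplings, and let $O$ be the transverse magnetization. If the uniform transverse field is sampled with bounded density, (A) holds without any perturbation. Every $H_t(z)$ is a free-fermion Hamiltonian. The magnetization is thus learned in time $\mathrm{poly}(n,1/\varepsilon)$, through critical points and level crossings.

## VII. Conclusion

When the conjugate field has bounded density and the couplings have small covering numbers, macroscopic observables are learnable across arbitrary phase transitions. For affine couplings and $d$-dimensional lattices, the optimal exponent is $\min\{d+1,3\}$ for training states and $d+1$ for values of the observable. The number of parameters plays no role. The optimal dependence on the number $p$ of observables, and the subpolynomial factors, remain open.

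## Appendix A: Proof of Theorem 1

### 1. Summary of proof ideas

Exponential weights make the trial coefficients perform almost as well as the true ones on linear losses. The variational principle turns this into a bound on excess free energy, as in [8]. Lemma 1 turns that into a bound on the observables. Because of the factor $w_t$, the quadratic term in the regret is itself a multiple of the prediction error, and it can be absorbed.

### 2. Proof of Lemma 1

The function $e$ is a minimum of affine functions of $\lambda$, hence concave. Using $\rho$ as a trial state gives

$$
D(\xi):=e(\lambda)+\xi\cdot f-e(\lambda+\xi)\ge0 ,
$$

and $D$ is convex. Let $f^\sigma_j=\mathrm{Tr}\,O_j\sigma$. Using $\sigma$ as a trial state gives $e(\lambda+\xi)\le e(\lambda)+\Delta+\xi\cdot f^\sigma$, that is,

$$
-\xi\cdot(f^\sigma-f)\le\Delta+D(\xi).
$$

Choose $\xi_j=\pm u$ so that the left side equals $u\|f^\sigma-f\|_1$. By convexity and nonnegativity,

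$$
D(\xi)\le\frac1p\sum_jD(p\xi_j\mathbf e_j)\le\frac1p\sum_j\big[D(pu\,\mathbf e_j)+D(-pu\,\mathbf e_j)\big]=R_u .
$$

This proves (2).

As a function of $\lambda_j$, $e$ is $\|O_j\|$-Lipschitz. Hence $-e''$ is a positive measure of mass at most $2\|O_j\|$. The $j$th bracket in $R_u$ equals $\int(pu-|y-\lambda_j|)_+\,(-e'')(dy)$. Its integral over $\lambda_j\in\mathbb R$ is therefore at most $2p^2u^2\|O_j\|$. Assumption (A) and $\sum_j\|O_j\|\le1$ finish the proof. ∎

### 3. Bounding the prediction error

Write $\mathcal L_{t,a}(\phi)=w_t[s_{t,a}-\mathrm{Tr}P_a\sigma_t(z_t)]\phi(z_t)$. We have $w_t\le G$ and $|\mathcal L_{t,a}|\le2Gw_t$, so $\kappa|\mathcal L_{t,a}|\le1$.

Use $e^{-y}\le1-y+y^2$ for $|y|\le1$. In round $t$, the logarithm of $\sum_\phi\exp[-\kappa\sum_{t'<t}\mathcal L_{t',a}(\phi)]$ increases by at most $-\kappa\mathcal L_{t,a}(\theta_{t,a})+4\kappa^2G^2w_t^2$. It starts at no more than $2\Gamma(\eta)$ and ends at no less than $-\kappa\sum_t\mathcal L_{t,a}(\phi_a^*)$. Hence, for every $a$,

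$$
\sum_t\mathcal L_{t,a}(\theta_{t,a}-\phi_a^*)\le\frac{32G^2\Gamma(\eta)}u+\frac u4\sum_tw_t^2 . \tag{A1}
$$

Evaluate everything at $z_t$, and let $\Delta_t$ be the excess in Lemma 1 for $\sigma_t$. Since $\Phi_{H_t}(\sigma_t)\le\Phi_{H_t}(\rho)+M\eta$,

$$
\Delta_t\le\eta+\frac1M\mathrm{Tr}\big[(H_t-H)(\rho-\sigma_t)\big]\le5\eta+\frac1M\sum_a(\theta_{t,a}-\phi_a^*)\,\mathrm{Tr}P_a(\rho-\sigma_t).
$$

Conditioned on the past and on $\lambda,z_t,y_t$, the snapshot $s_{t,a}$ has mean $\mathrm{Tr}P_a\rho$. Multiply by $w_t$, take expectations, and apply (A1). With $W=\frac1N\sum_t\mathbb Ew_t^2$,

$$
\frac1N\sum_t\mathbb E\,w_t\Delta_t\le5G\eta+\frac{32G^2\Gamma(\eta)}{uN}+\frac u4W. \tag{A2}
$$

Let $\nu_t=\|y_t-f\|_1$, and suppose $\mathbb E\nu_t^2\le\varepsilon_y$. By (2), $uw_t\le u\nu_t+\Delta_t+R_u$. Therefore

$$
uw_t^2\le\frac u2(w_t^2+\nu_t^2)+w_t\Delta_t+GR_u .
$$

Averaging and inserting (A2) gives

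$$
W\le2\varepsilon_y+\frac{20G\eta}u+\frac{128G^2\Gamma(\eta)}{u^2N}+\frac{4G\,\mathbb ER_u}u .
$$

The input $z_t$ is a fresh input for $\sigma_t$, also in the frozen case after conditioning on $\lambda$. Moreover $\|\hat f_t-f\|_1\le w_t+\nu_t$. By convexity, the prediction error of (3) is at most $2W+2\varepsilon_y$. Thus

$$
\text{prediction error}\le C\left[\varepsilon_y+\frac\eta u+\frac{\Gamma(\eta)}{u^2N}+\frac{\mathbb ER_u}u\right]. \tag{A3}
$$

Under (A), take $u=c\gamma\varepsilon/p$, $\eta=cu\varepsilon$ and $\varepsilon_y=c\varepsilon$. Lemma 1 then gives (4).

Inequality (A3) did not use (A). For $p=1$, concavity gives $R_u/u\le f(x,\lambda-u)-f(x,\lambda+u)$. Taking $u=c\varepsilon^{1/\beta}$ proves the statement about power-law responses in Sec. V.

### 4. Obtaining the labels

Let $y_j=\frac1M\sum_ao_{ja}s'_a$, where $s'$ is an average of independent snapshots. Then $\|y\|_1\le3^k$. By Minkowski's inequality, $O(1/\varepsilon)$ snapshots give $\varepsilon_y\le c\varepsilon$.

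Now suppose the terms have degree $g$, and let $s'$ be a single snapshot. Each support overlaps at most $kg$ supports, so

$$
\sum_j\mathrm{Var}(y_j)\le\sum_j\mathrm{Var}_\rho(O_j)+C/M .
$$

To bound the quantum variance we use an inequality of Falk–Bruch type [17]. Let $T>0$, $X=M(O_j-f_j)$ and $m_j=\sum_a|o_{ja}|$. In an eigenbasis of $H$, with energies $E_i$ and Gibbs weights $p_i$,

$$
\chi:=-M\,\partial_{\lambda_j}f_j=\sum_{i,l}|X_{il}|^2\frac{p_i-p_l}{E_l-E_i},
$$

$$
\langle[X,[H,X]]\rangle=\sum_{i,l}|X_{il}|^2(p_i-p_l)(E_l-E_i)\le Cm_j .
$$

The quotient means $p_i/T$ when $E_i=E_l$. The last bound follows by counting overlapping terms.

The inequality $\coth y\le1+1/y$ for $y>0$ gives

$$
\frac{p_i+p_l}2\le T\,\frac{p_i-p_l}{E_l-E_i}+\frac{|p_i-p_l|}2 .
$$

By Cauchy–Schwarz, $\langle X^2\rangle\le T\chi+C\sqrt{m_j\chi}$. Since $f_j$ is monotone in $\lambda_j$, (A) gives $\mathbb E\chi\le2m_j/\gamma$. Hence $\mathbb E\langle X^2\rangle\le C(1+T)m_j/\gamma$. This extends to $T=0$ by dominated convergence.

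Finally, $\sum_jm_j\le M$, so $\mathbb E\|y-f\|_1^2\le Cp(1+T)/(\gamma M)$. This proves the two-snapshot claim. ∎

## Appendix B: Proof of Theorem 2

### 1. Summary of proof ideas

Cutting the lattice into cubes of side $\ell$ changes $f$ by $O(1/\ell)$ in mean square. We write the result as a telescoping sum over scales, and sample many small cubes and few large ones [10]. The resulting approximation involves about $\ell^d$ couplings in total. Least squares over these couplings then needs about $\ell^d/\varepsilon$ samples.

### 2. Two elementary lemmas

**Lemma 2.** *If $e_1,e_2$ are concave and $A$-Lipschitz on $\mathbb R$, and $|e_1-e_2|\le b$ on $[-1,1]$, then $\int_{-1}^1(e_1'-e_2')^2\,d\lambda\le8Ab$.*

*Proof.* Put $\delta=e_1-e_2$. Then $|\delta'|\le2A$, and $\delta'$ has total variation at most $4A$. Integration by parts gives $\int\delta'^2=[\delta\delta']_{-1}^1-\int\delta\,d\delta'\le8Ab$. ∎

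The next bound is standard; see, for example, [18].

**Lemma 3.** *Let the labels and all functions in a finite class $\mathcal G$ take values in $[-1,1]$, with $\mathbb E[y|z]=f(z)$. Put $r_\phi=\mathbb E(\phi-f)^2$. The least-squares choice $\hat\phi\in\mathcal G$ satisfies $\mathbb Er_{\hat\phi}\le2\min_\phi r_\phi+64\log|\mathcal G|/N$.*

*Proof.* The variable $X_\phi=(\phi-y)^2-(f-y)^2$ has mean $r_\phi$, second moment at most $16r_\phi$, and modulus at most $4$. Hence $\mathbb Ee^{-X_\phi/32}\le e^{-r_\phi/64}$.

Let $\bar X_\phi$ be its sample mean. Summing exponential moments over $\mathcal G$ and applying Jensen's inequality gives $\mathbb E\max_\phi(r_\phi/2-\bar X_\phi)\le32\log|\mathcal G|/N$. Since $\hat\phi$ minimizes $\bar X_\phi$, the claim follows. ∎

### 3. Bounding the approximation error

Set $\eta=c\gamma\varepsilon$ and $\ell=1/\eta$. Replace each $J_a$ by a net element $\tilde J_a$ within distance $\eta$.

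Let $j_*$ be the largest integer with $2^{j_*}\le\min\{\ell,2L\}$. For $0\le j\le j_*$, let $\mathcal B_j$ be the dyadic partition into cubes of side $\ell_j=2^j$, truncated at the boundary. Then $|\mathcal B_j|/M\le2^d\ell_j^{-d}$.

For a cube $B$, keep only the terms supported in $B$, with coefficients $\tilde J_a(x)+\lambda o_{1a}$. Let $E_B(x,\lambda)$ be the free energy of this system. Let $F_B$ be the equilibrium expectation of the sum of the corresponding $o_{1a}P_a$. The function $E_B$ is concave and $g\ell_j^d$-Lipschitz in $\lambda$. The function $F_B$ is nonincreasing in $\lambda$ and equals $\partial_\lambda E_B$ almost everywhere.

Free energies add over decoupled systems. Deleting terms changes a free energy by at most the sum of their norms. The partition $\mathcal B_{j_*}$ cuts at most $CM/\ell$ terms, and it cuts none if $2L\le\ell$. So Lemma 2 gives, for every $x$,

$$
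\int_{-1}^1(f-F)^2\,d\lambda\le\frac C\ell,\qquad F:=\frac1M\sum_{B\in\mathcal B_{j_*}}F_B . \tag{B1}
$$

For $B\in\mathcal B_j$ put $\psi_B=F_B-\sum_{B'}F_{B'}$, where $B'$ runs over the subcubes of $B$ in $\mathcal B_{j-1}$. For $j=0$ put $\psi_B=F_B$. Splitting $B$ cuts at most $C\ell_j^{d-1}$ terms. Lemma 2 and telescoping give

$$
\int_{-1}^1\psi_B^2\,d\lambda\le C\ell_j^{2d-1},\qquad F=\frac1M\sum_j\sum_{B\in\mathcal B_j}\psi_B . \tag{B2}
$$

Before seeing any data, the learner draws $n_j$ independent uniform cubes $B_{ji}$ from each $\mathcal B_j$. Define

$$
\tilde F=\sum_j\frac{|\mathcal B_j|}{Mn_j}\sum_{i=1}^{n_j}\psi_{B_{ji}} .
$$

Its mean over the cubes is $F$. By (B2), its variance integrated over $\lambda$ is at most $C\sum_j(n_j\ell_j)^{-1}$. Choose

$$
n_j=\lceil(\ell/\ell_j)^{3/2}\rceil\quad(d\ge2),\qquad n_j=\lceil(j_*+1)\ell/\ell_j\rceil\quad(d=1).
$$

In both cases the integrated variance is at most $C/\ell$. The sampled cubes contain at most $g\sum_jn_j\ell_j^d$ terms. This is $O(\ell^d)$ for $d\ge2$ and $O(\ell\log^2\ell)$ for $d=1$.

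Clip $\tilde F$ to $[-1,1]$, which does not increase its distance from $f$. By (B1) and (A), $\mathbb E(\tilde F-f)^2\le C/(\gamma\ell)$.

For frozen fields, also round $\lambda$ down to a grid of spacing $\ell^{-2}$. Each scale contributes at most $C$ to the total variation of $\tilde F$ in $\lambda$. The squared change caused by rounding therefore has integral at most $C(j_*+1)\ell^{-2}\le C/\ell$.

### 4. Bounding the generalization error

Let $\mathcal G$ consist of the clipped functions $\tilde F$ obtained from all choices of net elements for the terms in the sampled cubes. For frozen fields, include all grid values of $\lambda$. The learner can construct this class. It satisfies $\log|\mathcal G|\le C\ell^d\Gamma(\eta)$, with an extra factor $\log^2\ell$ when $d=1$.

Apply Lemma 3, rescaled by $3^k$, conditionally on the cubes and on any frozen field. Averaging gives a prediction error of at most

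$$
\frac C{\gamma\ell}+\frac{C\log|\mathcal G|}N .
$$

For a small enough constant $c$ in $\eta=c\gamma\varepsilon$, this proves (5). ∎

## Appendix C: Proof of Theorem 3

### 1. Setting and summary of proof ideas

Each construction stores $K$ hidden signs $b_\alpha$ in its couplings. The input selects a uniformly random address $\alpha$. The sign $b_\alpha$ slightly shifts a first-order transition, so it is visible only in a narrow window of fields.

We take $O=\frac1M\sum_vZ_v$, summed over designated *readout* qubits. These feel the field $h=\gamma x_0+\lambda$, where $x_0$ is uniform on $[-1,1]$ and $\lambda$ is uniform on $[-\frac\gamma2,\frac\gamma2]$. Conditioned on $\lambda$, a window $|h|<h_0$ with $h_0\le\gamma/2$ has probability $Q=h_0/\gamma$. The arguments therefore apply to both swept and frozen fields. We ignore the null sets where $|h|$ equals $0$ or $h_0$.

**Lemma 4.** *Suppose that a training label is independent of $b$ outside the window. Suppose that inside the window it depends on $b$ only through $b_\alpha$, and that $f=f_0+Ab_\alpha$ there, with $f_0$ independent of $b$. If $N\le K/(2Q)$ and $b$ is uniformly random, the window contributes at least $QA^2/2$ to the prediction error of any learner.*

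*Proof.* The test input lies in the window with probability $Q$. With probability at least $1-NQ/K\ge\frac12$, no training input in the window has the same address. In that case $b_\alpha$ is still uniform given the data, and the conditional squared error is at least $A^2$. ∎

### 2. Chains: part (a)

Take $\ell$ readout qubits and

$$
H=-\sum_vZ_vZ_{v+1}+\sum_v\big(h-\tfrac12b_vx_v\big)Z_v .
$$

Address $\alpha$ sets $x_\alpha=1$ and all other $x_v$ with $v\geq1$ to zero.

Compare a nonuniform configuration with the uniform one that minimizes the $h$ term. The former loses at least $2$ on the bonds and gains at most $1$ from the local field. So the ground state is uniform, with $Z_v=\mathrm{sign}(b_\alpha/2-h\ell)$.

Lemma 4 applies, with the whole state as label, $K=\ell$, $h_0=1/(2\ell)$ and $A\ge\frac12$. Choosing $\ell=\Theta(1/\varepsilon)$ proves (a).

If instead $h\equiv0$, every input lies in the window. The same holds for the observable $Z_1$, if $h$ acts only on that qubit and $|h|<\frac12$. In both cases constant error needs $\Omega(n)$ samples, as stated in Sec. V.

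### 3. The square lattice: part (b)

Let $\ell$ be a power of two and $K=\ell^2$. Let $\chi_\alpha$ be the rows of a $K\times K$ Hadamard matrix, viewed as functions on the $\ell\times\ell$ grid. Put $c_v=\ell^{-1}\sum_\beta b_\beta\chi_\beta(v)$ and

$$
H=-\sum_{\langle vv'\rangle}Z_vZ_{v'}+\sum_v(h-\zeta c_vx_v)Z_v ,
$$

where $\zeta$ is chosen below. Address $\alpha$ sets $x_v=\chi_\alpha(v)$.

The vector $\phi_v=c_v\chi_\alpha(v)$ is an orthogonal transform of $b$, and its spatial mean is $b_\alpha/\ell$. Let $\Lambda$ be the graph Laplacian of the grid, and let $\xi=\Lambda^+\phi$, with $\Lambda^+$ the pseudoinverse. Then $\phi=b_\alpha/\ell+\Lambda\xi$, so

$$
H=-\sum_{\langle vv'\rangle}\big[Z_vZ_{v'}+\zeta(\xi_v-\xi_{v'})(Z_v-Z_{v'})\big]+\Big(h-\frac{\zeta b_\alpha}\ell\Big)\sum_vZ_v . \tag{C1}
$$

We show that the differences $\xi_v-\xi_{v'}$ are small. The eigenvalues of $\Lambda$ are

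$$
\omega_{\mathbf k}=\sum_{i=1}^24\sin^2\frac{\pi k_i}{2\ell}\ge\frac{4|\mathbf k|^2}{\ell^2},\qquad \mathbf k\in\{0,\dots,\ell-1\}^2 .
$$

The normalized eigenvectors are products of cosines, and each changes by at most $2\sqrt{\omega_{\mathbf k}}/\ell$ across an edge. Therefore

$$
\|\Lambda^+(\mathbf e_v-\mathbf e_{v'})\|_2^2\le\frac4{\ell^2}\sum_{\mathbf k\ne0}\frac1{\omega_{\mathbf k}}\le C\log\ell .
$$

For uniform $b$, each $\xi_v-\xi_{v'}$ is thus a weighted sum of independent signs with variance at most $C\log\ell$. Each $c_v$ is such a sum with variance $1$.

Apply Hoeffding's inequality and a union bound over all addresses, edges and sites. With probability at least $1-\ell^{-2}$, all these quantities have modulus at most $C'\log\ell$. Call such $b$ *good*, and set $\zeta=1/(2C'\log\ell)$.

For good $b$ the couplings lie in $[-1,1]$, and every bond in (C1) strictly prefers aligned spins. The ground state is therefore uniform, with $Z_v=\mathrm{sign}(\zeta b_\alpha/\ell-h)$.

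Use this formula to define labels and targets for all $b$. Lemma 4 applies with $h_0=\zeta/\ell$ and $A\ge\frac13$. We may clip the estimator to $[-1,1]$, so the $b$ that are not good contribute at most $4Q\ell^{-2}$ within the window. Hence some good $b$ has error $\Omega(Q)$ whenever $N\le\ell^2/(2Q)$.

Choosing $Q=\Theta(\varepsilon)$ means $\ell=\Theta(1/(\varepsilon\log\frac1\varepsilon))$, which proves (b) for $d=2$. For $d>2$, stack identical decoupled planes.

### 4. Higher dimensions: part (c)

Here we store $\ell^{d-o(1)}$ signs in a cube of side $\ell$. Each sign can be read by $\ell^{d-1-o(1)}$ disjoint wires at once.

**The code.** Let $q$ be a power of two. Polynomials in $D$ variables over $\mathbb F_q$, of total degree at most $q-2$, form a space of functions of dimension

$$
K=\binom{q-2+D}D .
$$

There are therefore $K$ points at which their values can be prescribed freely. These points are the addresses.

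Given $b$, choose such a polynomial $P$ with $(-1)^{\mathrm{tr}P(\alpha)}=b_\alpha$ at every address, where $\mathrm{tr}:\mathbb F_q\to\mathbb F_2$ is the trace. Put $c_v=(-1)^{\mathrm{tr}P(v)}$. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. This gives the Reed–Muller decoding identity [11]

$$
\prod_{\tau\in\mathbb F_q^*}c_{\alpha+\tau u}=b_\alpha\qquad(u\ne0). \tag{C2}
$$

Take $q=2^\nu$, $\ell=q^\nu$ and $D=\nu d$. Identify $\{1,\dots,\ell\}$ with $\mathbb F_\ell$ in any way, so that the sites form $\mathbb F_\ell^d\cong\mathbb F_q^D$. As $\nu\to\infty$, we have $q=\ell^{o(1)}$ and $K\ge(q-1)^D/D!=\ell^{d-o(1)}$.

**The Hamiltonian.** Each site $v$ has wire qubits $(v,1),\dots,(v,d)$ and a readout qubit $(v,0)$. The readout qubits feel the field $h$ and form ferromagnetic chains along axis $1$, with bonds $-ZZ$. Each of the following terms is multiplied by its own parameter, which the input sets to $0$ or $1$:

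- bonds $-ZZ$ between $(v,j)$ and $(v',j)$, for neighbours $v,v'$ along axis $j$;
- bonds $-ZZ$ between $(v,j)$ and $(v,j+1)$, for $1\le j<d$;
- a *signed bond* $-c_vZ_{(v,d)}Z_{(v,1)}$ and a *pin* $-c_vZ_{(v,1)}$;
- a *link* $-\frac12Z_{(v,d)}Z_{(v,0)}$.

Thus $M=\Theta(\ell^d)$.

**The wires.** Let $\omega$ generate $\mathbb F_q^*$, and let

$$
U=\Big\{u\in\mathbb F_\ell^d\setminus\{0\}:\ \sum_ju_j=0\Big\}.
$$

Fix an address $\alpha$. For each $u\in U$, switch on a path from $(\alpha+u,1)$ to $(\alpha+\omega u,d)$. The path moves along axes $1,\dots,d$ in order, and uses only qubits $(\cdot,j)$ on its $j$th leg.

The axis-$j$ line containing that leg determines every $u_i$ with $i\neq j$. Since $\sum_iu_i=0$, it determines $u$. Paths for different $u$ are therefore disjoint.

The set $U$ splits into $t=(\ell^{d-1}-1)/(q-1)$ orbits under multiplication by $\omega$. In each orbit choose a representative $u$. Switch on the pin and the link at $\alpha+u$, and the signed bonds at $\alpha+\omega^iu$ for $1\le i\le q-2$.

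The paths of this orbit now form one open wire from the pin to the link. By (C2), satisfying the pin and all the wire's bonds sets its last spin to $b_\alpha$. Distinct elements of $U$ lie on distinct axis-$1$ lines, so the $t$ wires end on distinct readout chains.

**The ground state.** Consider one wire and its chain. Violating a pin or a unit bond costs $2$, while the link can return at most $1$. Comparison with the configuration that satisfies all unit terms and minimizes the $h$ term shows that no ground state violates any of them.

Each attached chain therefore has $Z=\mathrm{sign}(b_\alpha/2-h\ell)$. Each unattached chain has $Z=-\mathrm{sign}\,h$. The unused wire qubits do not affect $f$.

Lemma 4 applies, with $f$ as the label, $h_0=1/(2\ell)$ and $A=t\ell/M\ge c/q$. The error is at least $\ell^{-1-o(1)}$ whenever $N\le K\gamma\ell=\ell^{d+1-o(1)}$. Consecutive admissible values of $\ell$ differ by a factor $\ell^{o(1)}$, so (c) follows for all small $\varepsilon$.

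### 5. Bounded-degree graphs: part (d)

Use the same code with $D=q-2$, so that $K\ge2^{q-2}$. Let $V=\mathbb F_q^D$.

A Beneš network [19] is a bounded-degree graph with $|V|$ inputs, $|V|$ outputs and $O(|V|\log|V|)$ vertices. It realizes every permutation from inputs to outputs by vertex-disjoint paths. Place a qubit on each vertex and a switchable bond on each edge.

Let input $v$ and output $v$ play the roles of $(v,1)$ and $(v,d)$ above, with the same pins and signed bonds. Give each $v$ a single readout qubit, with a link of strength $\gamma/2$.

For address $\alpha$, route $\alpha+u\mapsto\alpha+\omega u$ for all $u\ne0$, and join the paths into wires as before. There are $t=(|V|-1)/(q-1)$ wires, and $M=O(|V|\,q\log q)$. Each attached readout qubit has $Z=\mathrm{sign}(\gamma b_\alpha/2-h)$.

Lemma 4 applies with $Q=\frac12$ and $A=t/M\ge c/(q^2\log q)$. For large $q$, the error exceeds $q^{-5}$ whenever $N\le2^{q-2}$. This proves (d).

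### 6. Fixed kernels: part (e)

We use the dimension argument for linear methods that goes back to Barron [20].

Take a readout chain of length $\ell$ and a parallel wire of $\ell$ qubits. Pin the first wire qubit by $-Z$, and join the last one to the readout chain by a link of strength $\frac12$. For a hidden set $S\subseteq\{1,\dots,\ell-1\}$, wire bond $v$ is $-x_vZZ$ if $v\in S$, and $-ZZ$ otherwise. The $x_v$ are independent uniform signs. Here $M=3\ell$.

As in part (c), for $|h|<1/(2\ell)$,

$$
f=\frac13\prod_{v\in S}x_v .
$$

Condition on the training inputs and on test values of $x_0$ and $\lambda$ in this window. The estimator then lies in a space of functions of $(x_1,\dots,x_{\ell-1})$ that has dimension at most $N$ and does not depend on $S$.

The $2^{\ell-1}$ parities are orthonormal, so their squared projections onto this space sum to at most $N$. The prediction error, averaged over $S$, is therefore at least

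$$
\frac1{18\gamma\ell}\Big(1-\frac N{2^{\ell-1}}\Big).
$$

Choosing $\ell=\Theta(1/\varepsilon)$ proves (e). ∎
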